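\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{0}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cT}{\mathcal{T}}
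\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\title{Leading-Order Capacity-Equivocation Region of the Gaussian MIMO
Wiretap Channel with Any Number of Eavesdroppers Close to the
Legitimate User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekrem and Ulukus found the capacity-equivocation region of the Gaussian
multiple-input multiple-output (MIMO) wiretap channel with a common message
and one eavesdropper. We ask how much of this equivocation a single code can
provide against several eavesdroppers. We treat the aligned channel under a
covariance constraint, with eavesdropper noise covariances that differ from
the legitimate user's by $O(\delta)$. For every fixed number of eavesdroppers
and antennas, we determine the achievable equivocations to leading order as
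$\delta\to0$. The answer is a convex program whose constraint is the joint
measurability condition of quantum measurement theory. The loss relative to
the one-eavesdropper value is a factor $\sqrt m$ for $m$ anticommuting
perturbations, and it can be exponential in the number of antennas when the
eavesdropper's orientation is unknown. The converse rests on a structure
theorem for arbitrary inputs in Gaussian noise: the reductions of the error
covariance matrix caused by different pieces of side information of vanishing
rate are, in the limit, partial sums of one positive semi-definite
decomposition.
\end{abstract}

\section{Introduction}

We consider a transmitter that sends a common message to a legitimate user
and to $m$ non-colluding eavesdroppers, and a private message to the
legitimate user alone. All links are Gaussian MIMO channels. Each
eavesdropper has its own equivocation about the private message.

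For $m=1$, Ekrem and Ulukus~\cite{EU} showed that Gaussian superposition
coding is optimal. Their code is tuned to the eavesdropper's channel. The
strongest conceivable extension of their theorem would provide one code that
is optimal against all eavesdroppers at once, as happens for a single antenna
without a common message.

Here, we find exactly how much of this extension is true when the
eavesdroppers' noise covariances are within $O(\delta)$ of the legitimate
user's. For the aligned channel, we obtain the region of equivocations up to
$o(\delta)$, for any fixed numbers of eavesdroppers and antennas
(Theorem~\ref{main}). An optimal code sends streams that are conditionally
independent given the legitimate user's observation. Each eavesdropper is
charged only for the streams on which it is the weaker receiver. The same
streams have to serve against all eavesdroppers, and this causes the loss.

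The main work is to show that no other code, structured or not, does better.
Following~\cite{BLPS}, we express equivocation through minimum mean square
error (MMSE) matrices~\cite{GSV,PV}. We then prove that the matrices
belonging to different eavesdroppers are asymptotically \emph{jointly
measurable} (Theorem~\ref{structure}). This term comes from quantum
theory~\cite{HMZ}, but the channel and the proofs are classical. Our proof
uses a small perturbation of the observation, a standard device in Bayesian
inference. In~\cite{Barbier}, for example, it makes a single overlap matrix
concentrate. We use it to compare the estimates produced by different,
arbitrary pieces of side information.

The closest earlier findings concern compound wiretap channels. i) Liang,
Kramer, Poor and Shamai~\cite{LKPS} give general lower and upper bounds,
which meet for degraded channels. ii) Liu, Prabhakaran and
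Vishwanath~\cite{LPV} solve parallel Gaussian channels with one legitimate
user. Our formula has the form of theirs, with an additional optimization
over the streams. iii) Schaefer and Loyka~\cite{SL} solve classes of
non-degraded MIMO channels for which the compound capacity equals that of the
worst eavesdropper. iv) Khisti~\cite{Khisti} improves on the pairwise upper
bound, in degrees of freedom, when the legitimate channel is also uncertain.
The converses in i)--iii) consider one eavesdropper at a time.
Corollary~\ref{examples} shows that the resulting bound can be off by an
arbitrarily large factor in our setting, and gives the correct constants.

\section{Gaussian MIMO Wiretap Channel with Several Eavesdroppers}

We use the aligned model of~\cite{EU} with $t$ antennas. After whitening the
legitimate user's noise, $n$ uses of the channel are described by
\begin{align}
\bY=\bX+\bN_Y,\qquad \bZ_k=\bX+\bN_{Z_k},\quad k\in[m]=\{1,\ldots,m\},
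\end{align}
where all signals are real $t\times n$ matrices. The noise columns are
i.i.d.\ zero-mean Gaussian, with covariance $\bSig_0=\bI$ for the legitimate
user and
\begin{align}
\bSig_k=\bI+\delta\bD_k
\end{align}
for eavesdropper $k$. The $\bD_k$ are arbitrary fixed symmetric matrices. By
rescaling $\delta$, we may assume $-\bI\preceq\bD_k\preceq\bI$, and we take
$0<\delta\le1/2$. The input satisfies $n^{-1}E[\bX\bX^\top]\preceq\bS$ for a
fixed $\bS\succ\bz$. Logarithms are natural, $|\cdot|$ is the determinant,
and $C_Y=\frac12\log|\bI+\bS|$.

A code maps independent uniform messages $(W_0,W_1)$ to $\bX$, possibly at
random. Every receiver decodes $W_0$, and the legitimate user also decodes
$W_1$. A non-negative tuple $(R_0,R_1,R_{e1},\ldots,R_{em})$ is achievable if
some sequence of codes has rates tending to $(R_0,R_1)$, vanishing error
probabilities, and
\begin{align}
\liminf_{n\to\infty}\frac1nH(W_1|W_0,\bZ_k)\ge R_{ek},\qquad k\in[m].
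\end{align}
The achievable tuples form a closed set. Let $\cE_\delta(R_0,R_1)$ be the set
of equivocation vectors that are achievable together with $(R_0,R_1)$.

To describe its limit, let
\begin{align}
\cT(R_0)=\Big\{\bT:\ \bz\preceq\bT\preceq\bS(\bI+\bS)^{-1},\quad
R_0\le C_Y+\tfrac12\log|\bI-\bT|\Big\}.
\end{align}
Let $\cE(R_0)$ be the set of $r\in\mathbb R^m$ for which there are matrices
$\bM_J\succeq\bz$, indexed by the subsets $J\subseteq[m]$, such that
\begin{align}
\sum_J\bM_J\in\cT(R_0),\qquad
0\le r_k\le\frac12\sum_{J\ni k}\tr(\bD_k\bM_J),\quad k\in[m].
\label{region}
\end{align}
Both sets are compact and convex. Our main result is the following.

\begin{Theo}\label{main}
Fix $t$, $m$, $\bS\succ\bz$ and $\bD_1,\ldots,\bD_m$. Fix $R_0\ge0$ and
$R_1>0$ such that either $R_0+R_1<C_Y$ or $(R_0,R_1)=(0,C_Y)$. Then, in
Hausdorff distance,
\begin{align}
\lim_{\delta\to0}\ \delta^{-1}\cE_\delta(R_0,R_1)=\cE(R_0).
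\end{align}
\end{Theo}

To compare with~\cite[Theorem~3]{EU}, put $\bT=\bI-(\bI+\bK)^{-1}$. Then
$\bT\in\cT(R_0)$ means that $\bz\preceq\bK\preceq\bS$ and
$R_0\le\frac12\log(|\bI+\bS|/|\bI+\bK|)$, and the equivocation bound
of~\cite{EU} equals $\frac\delta2\tr(\bD_1\bT)+O(\delta^2)$. Thus, for $m=1$,
Theorem~\ref{main} is the first-order form of that result. For general $m$,
eavesdropper $k$ may still be served by its own matrix $\sum_{J\ni k}\bM_J$.
However, these $m$ matrices must be partial sums of a single decomposition.
This is the joint measurability condition.

\subsection{Secrecy Capacity under Channel Uncertainty}

Suppose that there is no common message, and that the eavesdropper's noise
covariance is $\bI+\delta\bD$ for an unknown $\bD$ in a non-empty compact set
$\cD$ of symmetric matrices. Let $C_S(\delta)$ be the supremum of the rates
achievable with vanishing error probability and
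$\sup_{\bD\in\cD}n^{-1}I(W_1;\bZ_{\bD})\to0$. Write $[x]^+=\max\{x,0\}$.

\begin{Cor}\label{compound}
As $\delta\to0$, we have $C_S(\delta)=c(\cD)\delta+o(\delta)$, where
\begin{align}
c(\cD)=\sup\ \min_{\bD\in\cD}\ \frac12\sum_i\big[\tr(\bD\bM_i)\big]^+
\label{slope}
\end{align}
and the supremum is over finite families $\bM_i\succeq\bz$ with
$\sum_i\bM_i=\bS(\bI+\bS)^{-1}$.
\end{Cor}

Now let $\bS=P\bI$ and $\tau=P/(1+P)$. A single known eavesdropper then has
$c(\{\bD\})=\frac\tau2\tr\bD^+$, where $\bD^+$ is the positive part of $\bD$.
The next corollary shows how much of this value survives.

\begin{Cor}\label{examples}
Let $\bS=P\bI$.
\begin{enumerate}
\item If $m\ge2$, $\bD_k^2=\bI$, and $\bD_k\bD_l=-\bD_l\bD_k$ for $k\ne l$,
then
\begin{align}
\cE(0)=\Big\{r\ge0:\ \sum_kr_k^2\le(\tau t/4)^2\Big\}.
\end{align}
\item If $\cD=\{\mathbf O\bD\mathbf O^\top:\mathbf O\text{ orthogonal}\}$
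and $u$ is uniform on the unit sphere of $\mathbb R^t$, then
\begin{align}
c(\cD)=\frac{\tau t}{2}\,E\big[u^\top\bD u\big]^+ .
\end{align}
The ratio $c(\cD)/c(\{\bD\})$ equals $2/\pi$ for
$\bD=\operatorname{diag}(1,-1)$. It is at most $t\,2^{-(t-1)/2}$ for
$\bD=\operatorname{diag}(1,-1,\ldots,-1)$.
\end{enumerate}
\end{Cor}

Matrices as in the first part exist for $t=2^{m-1}$. Applying~\cite{EU} to
each eavesdropper gives the cube $[0,\tau t/4]^m$ in that case. The true
region is part of a ball, and the largest common equivocation is smaller by
the factor $\sqrt m$. Similar computations are familiar for quantum
measurements~\cite{KHF,MWW}. Both corollaries are proved in
Appendix~\ref{app_cor}.

\section{MMSE Matrices under Weak Side Information}

For a random $t\times n$ matrix $\bX$ and a $\sigma$-field $\cF$, define the
$t\times t$ MMSE matrix
\begin{align}
\bE(\cF)=\frac1nE\Big[(\bX-E[\bX|\cF])(\bX-E[\bX|\cF])^\top\Big].
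\end{align}
A list of random variables in place of $\cF$ stands for the $\sigma$-field
that they generate. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{Theo}\label{structure}
Fix $t$ and $m$. For each $j=1,2,\ldots$, let $\bX$ be a random $t\times n$
matrix, and let $\bY=\bX+\bN$, where $\bN$ is independent of $\bX$ and has
i.i.d.\ standard Gaussian entries. Let
\begin{align}
\sigma(\bY)\subseteq\cF_0\subseteq\cF_k\subseteq\cF_k'\subseteq\cG,
\qquad k\in[m],
\end{align}
be $\sigma$-fields. All these objects, including $n$, may depend on $j$.
Assume that $n^{-1}E\|\bX\|_F^2$ is bounded and that, as $j\to\infty$,
\begin{align}
\frac1nI(\bX;\cG|\bY)\to0,\qquad \bE(\cF_0)\to\bT,\qquad
\bE(\cF_k)-\bE(\cF_k')\to\bL_k .
\end{align}
Then there are matrices $\bM_J\succeq\bz$, $J\subseteq[m]$, with
\begin{align}
\sum_J\bM_J=\bT,\qquad \sum_{J\ni k}\bM_J=\bL_k,\quad k\in[m].
\label{jm}
\end{align}
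\end{Theo}

The $\bL_k$ need not vanish. If $\bX$ is a codeword observed just below its
decoding threshold, side information of vanishing rate can reveal it. Also,
the assumption on the rate cannot be dropped. Let $\bX$ have i.i.d.\ standard
Gaussian entries, let $\cF_k=\cF_0=\sigma(\bY)$, and let $\cF'_k$ also reveal
$u_k^\top\bX$ for a unit vector $u_k$. Then $\bT=\bI/2$ and
$\bL_k=u_ku_k^\top/2$, and (\ref{jm}) fails if $u_1,u_2$ are neither parallel
nor orthogonal.

\section{Proof of Theorem~\ref{main}}

\subsection{Achievability}

We use the following inner bound, which holds for every $\delta\le1/2$.

\begin{Lem}\label{inner}
Let $\bM_J\succeq\bz$ satisfy $\bT=\sum_J\bM_J\prec\bI$ and
$\bK=\bT(\bI-\bT)^{-1}\prec\bS$. Assume that $R_1<\frac12\log|\bI+\bK|$ and
\begin{align}
R_0<\min_{0\le k\le m}\frac12\log\frac{|\bS+\bSig_k|}{|\bK+\bSig_k|}.
\label{cloud}
\end{align}
Then $(R_0,R_1)$ is achievable with the equivocations
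\begin{align}
R_{ek}=\min\Big\{R_1,\
\Big[\frac\delta2\sum_{J\ni k}\tr(\bD_k\bM_J)-t\delta^2\Big]^+\Big\}.
\end{align}
\end{Lem}

Appendix~\ref{app_inner} contains the proof. Now take $r\in\cE(R_0)$ and
matrices $\bM_J$ as in (\ref{region}). By enlarging $\bM_\emptyset$, move
their sum $\bT$ towards $\bS(\bI+\bS)^{-1}$ until
$-\frac12\log|\bI-\bT|=C_Y-R_0$. Then multiply every $\bM_J$ by $1-\gamma$,
where $0<\gamma<1$. The resulting matrix $\bK$ satisfies
$\bK\preceq(1-\gamma)\bS$. Moreover, $\frac12\log|\bI+\bK|$ is strictly
smaller than $C_Y-R_0$ and tends to it as $\gamma\to0$.

Suppose that $R_0+R_1<C_Y$. For each small $\gamma$, Lemma~\ref{inner}
applies for all small $\delta$. Hence $(1-\gamma)r$ is within $O(\delta)$ of
$\delta^{-1}\cE_\delta(R_0,R_1)$. If $(R_0,R_1)=(0,C_Y)$, then (\ref{cloud})
holds for all $\delta$ and $\gamma$. In this case we let $\gamma\to0$ and
$R_1\uparrow C_Y$ at fixed $\delta$, and use closedness.

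In both cases, the distance from $r$ to $\delta^{-1}\cE_\delta(R_0,R_1)$
tends to zero. This distance is $1$-Lipschitz in $r$, so the convergence is
uniform on the compact set $\cE(R_0)$.

\subsection{Converse}\label{converse}

Let $\delta_j\to0$, and let $\delta_jr^{(j)}$ be achievable equivocation
vectors with common rate $R_0$. The private rate is arbitrary here and may
depend on $j$. It suffices to show that a subsequence of $r^{(j)}$ converges
to a point of $\cE(R_0)$.

We drop $j$ from the notation. By Fano's inequality, for each $j$ we can
choose a code with
\begin{align}
\frac1nH(W_0,W_1|\bY)\le\delta^2,\quad
\frac1nI(W_0;\bY)\ge R_0-\delta^2,\quad
\frac1nH(W_1|W_0,\bZ_k)\ge\delta r_k-\delta^2.
\label{fano}
\end{align}
For $\bB\succ\bz$, let $\bY_\bB$ be $\bX$ observed in independent Gaussian
noise with column covariance $\bB^{-1}$. Let $W$ be any subset of the
messages. The I-MMSE relation~\cite{GSV,PV} states that
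\begin{align}
\nabla_\bB\, I(\bX;\bY_\bB|W)=\frac n2\,\bE(\bY_\bB,W).
\label{immse}
\end{align}
We apply it to
$I(W_1;\bY_\bB|W_0)=I(\bX;\bY_\bB|W_0)-I(\bX;\bY_\bB|W_0,W_1)$ and integrate
along the segment from $\bSig_k^{-1}$ to $\bI$. At some point $\bB_k$ of this
segment the integrand is at least its mean. Therefore,
\begin{align}
\frac1n\big[H(W_1|W_0,\bZ_k)-H(W_1|W_0,\bY)\big]
\le\frac12\tr\big((\bI-\bSig_k^{-1})\bL_k^{(j)}\big),
\end{align}
where $\bL_k^{(j)}=\bE(\bY_{\bB_k},W_0)-\bE(\bY_{\bB_k},W_0,W_1)$ satisfies
$\bz\preceq\bL_k^{(j)}\preceq\bS$. Since
\begin{align}
\bI-\bSig_k^{-1}=\delta\bD_k-\delta^2\bD_k^2\bSig_k^{-1}\preceq\delta\bD_k,
\label{expand}
\end{align}
we obtain from (\ref{fano}) that
\begin{align}
r_k\le\frac12\tr\big(\bD_k\bL_k^{(j)}\big)+2\delta.
\label{rk}
\end{align}

We next represent all the $\bY_{\bB_k}$ as one common observation together
with weak side information. Let $\sigma^2=1+\delta$, so that
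$\bz\preceq\bB_k-\sigma^{-2}\bI\preceq3\delta\bI$. With independent standard
Gaussian matrices $\bN,\bN^{(1)},\ldots,\bN^{(m)}$, define
\begin{align}
\overline\bY=\bX+\sigma\bN,\qquad
\bm\Xi_k=(\bB_k-\sigma^{-2}\bI)^{1/2}\bX+\bN^{(k)}.
\end{align}
The precision matrices of these two observations add up to $\bB_k$. Hence the
pair $(\overline\bY,\bm\Xi_k)$ is statistically equivalent to $\bY_{\bB_k}$.
Put
\begin{align}
\cF_0=\sigma(\overline\bY,W_0),\qquad
\cF_k=\sigma(\overline\bY,W_0,\bm\Xi_k),\qquad
\cF_k'=\sigma(\overline\bY,W_0,W_1,\bm\Xi_k),
\end{align}
and let $\cG$ be generated by all the $\cF_k'$. Then
$\bL_k^{(j)}=\bE(\cF_k)-\bE(\cF_k')$.

By (\ref{immse}), replacing $\bY$ with $\overline\bY$ increases the
conditional entropy of the messages by at most $\frac n2\delta\tr\bS$. Thus,
\begin{align}
\frac1nI(\bX;\cG|\overline\bY)
&\le\frac1nH(W_0,W_1|\overline\bY)+\frac1n\sum_kI(\bX;\bm\Xi_k)\nonumber\\
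&\le\delta^2+\frac{(1+3m)\delta}{2}\tr\bS,
\end{align}
which tends to zero. Pass to a subsequence along which $r^{(j)}$,
$\bE(\cF_0)$ and all $\bL_k^{(j)}$ converge, with limits $r$, $\bT$ and
$\bL_k$. We apply Theorem~\ref{structure} to the input $\bX/\sigma$. Since
$\sigma\to1$, it gives matrices $\bM_J$ satisfying (\ref{jm}). The next lemma,
proved in Appendix~\ref{app_budget}, controls their sum.

\begin{Lem}\label{budget}
The matrix $\bT=\lim_j\bE(\overline\bY,W_0)$ belongs to $\cT(R_0)$.
\end{Lem}

Taking the limit in (\ref{rk}) now gives (\ref{region}), so $r\in\cE(R_0)$.
This proves the converse.

\section{Proof of Theorem~\ref{structure}}

We first pass to a limiting Hilbert space. There, every estimate based on
weak side information is a subgradient of one convex function. We then show
that all symmetric $t\times t$ matrices commute after compression to a
subspace built from these subgradients. Their spectral projections give the
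matrices $\bM_J$.

\subsection{The Limiting Space}

Enlarge each probability space by an independent Brownian bridge, so that
$\bN=\bN_1$ for a standard matrix Brownian motion $(\bN_s)_{0\le s\le1}$
independent of $\bX$. Let $\cH_j$ be the real Hilbert space of
square-integrable random row vectors of length $n$, with inner product
$n^{-1}E[ab^\top]$.

Fix a free ultrafilter on the indices $j$, and take all limits in $j$ along
it. Let $\cH$ be the ultraproduct of the $\cH_j$~\cite{Heinrich}. This is the
Hilbert space of bounded sequences $(a_j)$, with inner product
$\lim_j\langle a_j,b_j\rangle$, modulo sequences of norm zero. Bounded
sequences of random $t\times n$ matrices, such as $\bX$ and $\bY$, define
elements of $\cH^t$. Its norm is denoted by $\|\cdot\|$.

An operator on $\cH$ acts on $\cH^t$ row by row. It therefore commutes with
left multiplication by any constant $t\times t$ matrix. A sequence of
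conditional expectations defines an orthogonal projection on $\cH$, which we
also call a conditional expectation.

Let $\mu_j$ be the law of $\bX$, and define
\begin{align}
f_j(y)=\log\int e^{\tr(x^\top y)-\|x\|_F^2/2}\,\mu_j(dx),\qquad
\Psi_j(\bZ)=\frac1nE[f_j(\bZ)].
\end{align}
The function $f_j$ is convex and satisfies
\[
\tr(E[\bX]^\top y)-\tfrac12E\|\bX\|_F^2\le f_j(y)\le\tfrac12\|y\|_F^2 .
\]
So the $\Psi_j$ are convex and uniformly bounded on balls, and hence
uniformly Lipschitz on balls. Consequently, $\Psi=\lim_j\Psi_j$ is a
well-defined continuous convex function on $\cH^t$. In particular, it is
weakly lower semi-continuous. Its subdifferential at $\bY$ is
\begin{align}
\cK=\big\{\bV\in\cH^t:\ \Psi(\bZ)\ge\Psi(\bY)+\langle\bV,\bZ-\bY\rangle
\text{ for all }\bZ\in\cH^t\big\}.
\end{align}

Let $\cP$ be the set of self-adjoint contractions $P$ on $\cH$ such that
\begin{align}
P\bY=\bY,\qquad \Psi(P\bZ)\le\Psi(\bZ)\quad\text{for all }\bZ\in\cH^t.
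\label{P}
\end{align}
Every conditional expectation has the second property, by Jensen's
inequality. By lower semi-continuity, so does every limit of conditional
expectations in the weak operator topology.

\begin{Lem}\label{subgradient}
The following statements hold.
\begin{enumerate}
\item $P\cK\subseteq\cK$ for every $P\in\cP$.
\item If $P=E[\,\cdot\,|\cF]$ with $\sigma(\bY)\subseteq\cF\subseteq\cG$,
then $P\in\cP$ and $P\bX\in\cK$.
\end{enumerate}
\end{Lem}

Appendix~\ref{app_sub} contains the proof. Its second part is the only place
where the vanishing rate of the side information is used.

For $s<1$, let $Q_s$ be the conditional expectation given $\bX$ and
$(\bN_u)_{u\le s}$. These projections on $\cH$ increase with $s$. As
$s\uparrow1$, they converge strongly to the projection $Q$ onto the closure
of the union of their ranges. Informally, $Q$ discards whatever depends
sensitively on the last bit of noise. We have $Q_s\bX=\bX$ and
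$\|Q_s\bY-\bY\|^2=t(1-s)$. Therefore,
\begin{align}
Q\bX=\bX,\qquad Q\in\cP.
\end{align}
The next lemma is a partial converse to Lemma~\ref{subgradient}.

\begin{Lem}\label{key}
For every $\bG\in Q\cH^t$ and every $\bV\in\cK$,
\begin{align}
\langle\bG,\bV\rangle\le\sup_{P\in\cP}\ \langle\bG,P\bX\rangle .
\label{keyineq}
\end{align}
\end{Lem}

We prove it in Appendix~\ref{app_key} by estimating $\bX$ from the perturbed
observation $\bY+\theta\bG$ and letting $\theta\to0$.

\subsection{The Compressed Matrices Commute}

For an operator $P$ on $\cH$, write $\tilde P=QPQ$. Define two closed
subspaces of $Q\cH^t$:
\begin{align}
\cV=\overline{\operatorname{span}}\ Q\cK,\qquad
\cW=\overline{\operatorname{span}}\ \{\tilde P\bX:P\in\cP\}.
\end{align}
Suppose that $\bG\in Q\cH^t$ is orthogonal to $\cW$. Then
$\langle\bG,P\bX\rangle=\langle\bG,\tilde P\bX\rangle=0$ for all $P\in\cP$.
Lemma~\ref{key}, applied to $\pm\bG$, gives
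$\langle\bG,Q\bV\rangle=\langle\bG,\bV\rangle=0$ for all $\bV\in\cK$. Hence
\begin{align}
\cV\subseteq\cW.
\label{inclusion}
\end{align}

Let $\Pi$ be the orthogonal projection of $\cH^t$ onto $\cV$. For a symmetric
$t\times t$ matrix $\bA$, define the self-adjoint operator
\begin{align}
\Gamma(\bA)=\Pi\,\bA\,\Pi .
\end{align}
By the first part of Lemma~\ref{subgradient}, $\cV$ is invariant under
$\tilde P$ for every $P\in\cP$. Since $\tilde P$ is self-adjoint, it commutes
with $\Pi$. It also commutes with $\bA$, and hence with $\Gamma(\bA)$.

Now take symmetric $\bA,\bA'$, and let
$\Lambda=\Gamma(\bA)\Gamma(\bA')-\Gamma(\bA')\Gamma(\bA)$. This operator is
skew-adjoint and commutes with every $\tilde P$, $P\in\cP$. Thus
$\tilde P\Lambda$ is skew-adjoint, and
\begin{align}
\langle\Lambda\bX,\tilde P\bX\rangle
=\langle\tilde P\Lambda\bX,\bX\rangle=0 .
\end{align}
So $\Lambda\bX$ is orthogonal to $\cW$. It also lies in $\cV$, and
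(\ref{inclusion}) forces $\Lambda\bX=0$. It follows that
$\Lambda\tilde P\bX=\tilde P\Lambda\bX=0$ for all $P\in\cP$. Hence $\Lambda$
vanishes on $\cW$, and so on $\cV$. Since $\Lambda=\Lambda\Pi$, we conclude
that
\begin{align}
\Gamma(\bA)\Gamma(\bA')=\Gamma(\bA')\Gamma(\bA)
\quad\text{for all symmetric }\bA,\bA'.
\label{commute}
\end{align}

\subsection{Construction of the Matrices $\bM_J$}

Consider the orthogonal projections
\begin{align}
D_k=E[\,\cdot\,|\cF_k']-E[\,\cdot\,|\cF_k],\qquad
D_0=E[\,\cdot\,|\cG]-E[\,\cdot\,|\cF_0],
\end{align}
and put $\bL_0=\bT-\lim_j\bE(\cG)\preceq\bT$. The nesting of the
$\sigma$-fields gives $0\preceq\tilde D_k\preceq\tilde D_0$. By
Lemma~\ref{subgradient}, each $\tilde D_k$ commutes with $\Pi$ and with all
$\Gamma(\bA)$, and $\tilde D_k\bX\in\cV$. Hence
$\tilde D_k\Pi\bX=\Pi\tilde D_k\bX=\tilde D_k\bX$. For $0\le k\le m$, this
gives
\begin{align}
\langle\bX,\Gamma(\bA)\tilde D_k\bX\rangle
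&=\langle\Pi\bX,\bA\tilde D_k\bX\rangle
=\langle\tilde D_k\Pi\bX,\bA\bX\rangle
=\langle\tilde D_k\bX,\bA\bX\rangle\nonumber\\
&=\langle D_k\bX,\bA D_k\bX\rangle=\tr(\bA\bL_k).
\label{represent}
\end{align}
The second line uses $Q\bX=\bX$, $D_k^2=D_k$, and the orthogonality
principle.

Fix symmetric matrices $\bA_1,\ldots,\bA_m$. Let $\Theta_k$ be the spectral
projection of $\Gamma(\bA_k)$ for the interval $(0,\infty)$. It commutes with
every operator that commutes with $\Gamma(\bA_k)$. By (\ref{commute}), the
$\Theta_k$ therefore commute with each other, with all $\Gamma(\bA)$, and
with all $\tilde D_l$. The projections
\[
\Theta(J)=\prod_{k\in J}\Theta_k\prod_{k\notin J}(1-\Theta_k)
\]
sum to the identity. Define a symmetric matrix $\bM_J$ by requiring that
\begin{align}
\tr(\bA\bM_J)=\langle\bX,\Gamma(\bA)\Theta(J)\tilde D_0\bX\rangle
\quad\text{for all symmetric }\bA.
\end{align}
A product of commuting positive operators is positive, so $\bM_J\succeq\bz$.
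By (\ref{represent}), $\sum_J\bM_J=\bL_0$. The operators
$\Gamma(\bA_k)\Theta_k$ and $\Gamma(\bA_k)\Theta_k-\Gamma(\bA_k)$ are
positive, so the same fact gives
\begin{align}
\tr(\bA_k\bL_k)
&=\langle\bX,\Gamma(\bA_k)\tilde D_k\bX\rangle
\le\langle\bX,\Gamma(\bA_k)\Theta_k\tilde D_k\bX\rangle\nonumber\\
&\le\langle\bX,\Gamma(\bA_k)\Theta_k\tilde D_0\bX\rangle
=\sum_{J\ni k}\tr(\bA_k\bM_J).
\label{support}
\end{align}
Adding $\bT-\bL_0$ to $\bM_\emptyset$ makes the sum equal to $\bT$ and does
not affect (\ref{support}).

Finally, consider the tuples $(\sum_{J\ni k}\bM_J)_{k\in[m]}$ with
$\bM_J\succeq\bz$ and $\sum_J\bM_J=\bT$. They form a compact convex set. Since
the $\bA_k$ were arbitrary, (\ref{support}) shows that no linear functional
strictly separates $(\bL_1,\ldots,\bL_m)$ from this set. So the tuple belongs
to the set, which proves Theorem~\ref{structure}.

\section{Conclusions}

We determined, to leading order, how far the capacity-equivocation region
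of~\cite{EU} extends to several eavesdroppers whose aligned channels are
close to that of the legitimate user. The only obstruction is that the
matrices used against different eavesdroppers must be jointly measurable.
This holds for all numbers of eavesdroppers and antennas, and the converse
covers all stochastic encoders. Because it uses compactness, the converse
gives no explicit bound on the $o(\delta)$ term. We do not determine the
region at a fixed $\delta$.

\appendix

\section{Proof of Lemma~\ref{inner}}\label{app_inner}

The scheme uses correlated auxiliary variables as in Marton's
coding~\cite{Marton}. We analyze it by the random binning method
of~\cite{YAG}.

\emph{Streams.} Split each $\bM_J$ into rank-one terms $g_ig_i^\top$, and let
$\bG$ be the matrix with columns $g_i$. Then $\bG\bG^\top=\bT$, so
$\bG^\top\bG\prec\bI$. Let $U$ be a zero-mean Gaussian vector with covariance
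$(\bI-\bG^\top\bG)^{-1}$. The vector $X'=\bG U$ has covariance $\bK$. Let $Y'$
and $Z_k'$ be the outputs of one channel use with input $X'$.

Given $Y'$, the precision matrix of $U$ is $\bI$, so the entries $U_i$ are
conditionally independent. Given $Z_k'$, it is
$\bI-\bG^\top(\bI-\bSig_k^{-1})\bG$. Fix $k$. Let $a$ be the set of indices
$i$ that come from some $\bM_J$ with $J\ni k$, and let $b$ be its complement.
Then
\begin{align}
I(U;Y')&=\tfrac12\log|\bI+\bK|,\label{total}\\
I(U_a;Y'|U_b)-I(U_a;Z_k'|U_b)
&=-\tfrac12\log\big|\bI-\bG_a^\top(\bI-\bSig_k^{-1})\bG_a\big|\nonumber\\
&\ge\frac\delta2\sum_{J\ni k}\tr(\bD_k\bM_J)-t\delta^2.\label{gap}
\end{align}
The inequality uses $-\log(1-x)\ge x$, the identity in (\ref{expand}),
$\bD_k^2\bSig_k^{-1}\preceq2\bI$, and $\tr\bT\le t$.

Now replace each $U_i$ by a finite quantization, leaving $X'$ and the outputs
unchanged. Conditional independence given $Y'$ is preserved. The left sides
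of (\ref{total}) and (\ref{gap}) change by arbitrarily little if the
quantization is fine enough. By closedness, it suffices to achieve any $R_1$
strictly below the quantized left side of (\ref{total}), with any
$R_{ek}\le R_1$ that is either zero or strictly below the quantized left side
of (\ref{gap}).

\emph{An auxiliary experiment.} Draw $n$ i.i.d.\ copies of all these
variables, and fix a small $\gamma>0$. By the Slepian--Wolf theorem, there is
a function $F_i$ of $U_i^n$, of rate $H(U_i|Y')+\gamma$, such that $U_i^n$ is
recovered from $(F_i,Y'^n)$ with vanishing error probability. Let
$F=(F_i)_i$. Let $\phi$ be an independent uniformly random function with
values in the binary strings of length $\lfloor nR_1/\log2\rfloor$, and put
$W_1=\phi(U^n)$.

We use the leftover hash lemma in the following form. Let $O$ be side
information such that $\phi$ is independent of $(U^n,O)$. If
$-\log p(U^n|O)\ge n(R+\gamma)$ with probability tending to one, then a
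prefix of $W_1$ of rate $R$ is uniform and independent of $(\phi,O)$, up to
vanishing total variation. Also, additional conditioning on a function of
$U^n$ with $L$ values lowers $-\log p(U^n|O)$ by at most $\log L+n\gamma$,
except with probability $e^{-n\gamma}$.

By the law of large numbers and conditional independence, the choice $O=F$
therefore allows any rate up to
\[
H(U)-\sum_iH(U_i|Y')-O(\gamma)=I(U;Y')-O(\gamma).
\]
The choice $O=(Z_k'^n,U_b^n,(F_i)_{i\in a})$, which determines $F$, allows
any rate up to
\[
H(U_a|U_b,Z_k')-\sum_{i\in a}H(U_i|Y')-O(\gamma)
=I(U_a;Y'|U_b)-I(U_a;Z_k'|U_b)-O(\gamma).
\]
For small $\gamma$, it follows that $W_1$ is asymptotically uniform and
independent of $(\phi,F)$. Its prefix of rate $R_{ek}$ is asymptotically
uniform and independent of $(\phi,F,Z_k'^n)$.

Add to $X'^n$ a codeword for $W_0$ from an independent Gaussian codebook with
covariance $(1-\gamma)(\bS-\bK)$. By (\ref{cloud}), for small $\gamma$ every
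receiver decodes $W_0$, treating $X'^n$ as Gaussian noise. The legitimate
user subtracts this codeword and recovers $W_1$ using $(\phi,F)$. Given $W_0$
and the codebook, the observation of eavesdropper $k$ is equivalent to
$Z_k'^n$.

\emph{The code.} Regard $(\phi,F)$ and the codebook as shared randomness. Let
$W_1$ now be an independent uniform message. The encoder draws $X'^n$ from
its conditional law given $(\phi,F,W_1)$ in the auxiliary experiment. It
sends zero if this law is undefined, or if the complete input violates
$n^{-1}\bX\bX^\top\preceq\bS$. Since $\bK+(1-\gamma)(\bS-\bK)\prec\bS$, these
changes alter the joint law by $o(1)$ in total variation.

By averaging, some value of the shared randomness makes all error
probabilities vanish and keeps each of the $m$ prefixes asymptotically
uniform and independent of the corresponding $(W_0,\bZ_k)$. The prefixes have
$O(n)$ bits, so continuity of entropy gives
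$H(W_1|W_0,\bZ_k)\ge nR_{ek}-o(n)$.

\section{Proof of Lemma~\ref{budget}}\label{app_budget}

Write $\bE_0=\bE(\overline\bY,W_0)$. Comparison with the linear estimate
$\bS(\bS+\sigma^2\bI)^{-1}\overline\bY$ gives
$\bE_0\preceq\sigma^2\bS(\bS+\sigma^2\bI)^{-1}$. Hence
$\bz\preceq\bT\preceq\bS(\bI+\bS)^{-1}$.

Given $W_0$, the score of $\overline\bY$ is
$\sigma^{-2}(E[\bX|\overline\bY,W_0]-\overline\bY)$. Its second moment
matrix, averaged over the columns and over $W_0$, is
\[
\mathbf F=\sigma^{-2}(\bI-\sigma^{-2}\bE_0)\succ\bz .
\]
Stam's inequality~\cite{DCT} states that a random vector in $\mathbb R^d$
with score $\rho$ has entropy at least
$\frac d2\log(2\pi e\,d/E\|\rho\|_2^2)$. The conditional score of
$\mathbf F^{1/2}\overline\bY$ has mean square norm $d=nt$. Applying the
inequality for each value of $W_0$, and then Jensen's inequality, we get
$h(\mathbf F^{1/2}\overline\bY|W_0)\ge\frac{nt}2\log(2\pi e)$. Equivalently,
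\[
I(\bX;\overline\bY|W_0)\ge-\frac n2\log|\bI-\sigma^{-2}\bE_0| .
\]
Since $\overline\bY$ is a degraded version of $\bY$, (\ref{fano}) gives
\begin{align}
R_0-\delta^2\le\frac1n\big[I(\bX;\bY)-I(\bX;\bY|W_0)\big]
\le C_Y+\frac12\log|\bI-\sigma^{-2}\bE_0| .
\end{align}
Letting $j\to\infty$ proves the lemma.

\section{Proof of Lemma~\ref{subgradient}}\label{app_sub}

For $P\in\cP$, $\bV\in\cK$ and any $\bZ$, (\ref{P}) gives
\[
\Psi(\bZ)\ge\Psi(P\bZ)\ge\Psi(\bY)+\langle\bV,P\bZ-\bY\rangle
=\Psi(\bY)+\langle P\bV,\bZ-\bY\rangle .
\]
This proves the first part.

In the second part, $P\in\cP$ because $\bY$ is $\cF$-measurable. Let
$\nu_\bY$ and $\nu_\cF$ be the conditional laws of $\bX$ given $\bY$ and given
$\cF$. Bayes' rule and the Donsker--Varadhan inequality show that, almost
surely, for all $z$,
\begin{align}
f_j(z)-f_j(\bY)&=\log\int e^{\tr(x^\top(z-\bY))}\,\nu_\bY(dx)\nonumber\\
&\ge\tr\big(E[\bX|\cF]^\top(z-\bY)\big)-D(\nu_\cF\|\nu_\bY).
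\end{align}
Substituting any square-integrable random matrix $\bZ$ for $z$ and taking
expectations, we obtain
\[
\Psi_j(\bZ)\ge\Psi_j(\bY)+\langle E[\bX|\cF],\bZ-\bY\rangle
-\frac1nI(\bX;\cF|\bY).
\]
The last term tends to zero because $\cF\subseteq\cG$. Hence $P\bX\in\cK$.

\section{Proof of Lemma~\ref{key}}\label{app_key}

Both sides of (\ref{keyineq}) are Lipschitz in $\bG$. We may therefore assume
that $\bG\in Q_s\cH^t$ for some $s<1$. For each $j$, we represent $\bG$ by a
function of $\bX$ and $(\bN_u)_{u\le s}$. Take $\theta>0$ so small that
$\eta=\sqrt\theta$ satisfies $2\eta\le1-s$. Put
\[
\bY_\theta=\bY+\theta\bG,\qquad P_\theta=E[\,\cdot\,|\bY_\theta].
\]
In the first two steps $j$ is fixed, $d=nt$, and $\|\cdot\|$ is the
normalized norm of $\cH_j^t$. Let $p$ and $q$ be the densities of $\bY$ and
$\bY_\theta$. Both are Gaussian mixtures. Their logarithms are bounded above,
and are bounded below by quadratics, so the expectations that follow are
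finite.

\emph{Step 1: the increment of $\Psi_j$.} Non-negativity of relative entropy
gives $E\log p(\bY_\theta)\le E\log q(\bY_\theta)$ and
$E\log q(\bY)\le E\log p(\bY)$. The increment $\bN_1-\bN_{1-2\eta}$ is
independent of the rest of $\bY_\theta$, so $\log q(y)+\|y\|_F^2/(4\eta)$ is
convex. Therefore,
\begin{align}
\frac1nE\big[\log p(\bY_\theta)-\log p(\bY)\big]
&\le\frac1nE\big[\log q(\bY_\theta)-\log q(\bY)\big]\nonumber\\
&\le\theta\langle\bG,\nabla\log q(\bY_\theta)\rangle
+\frac{\theta^2}{4\eta}\|\bG\|^2 .
\end{align}
Up to an additive constant, $f_j(y)=\log p(y)+\|y\|_F^2/2$. Moreover,
$\frac12\|\bY_\theta\|^2-\frac12\|\bY\|^2\le\theta\langle\bG,\bY_\theta\rangle$.
Hence
\begin{align}
\frac{\Psi_j(\bY_\theta)-\Psi_j(\bY)}{\theta}
\le\langle\bG,\bY_\theta+\nabla\log q(\bY_\theta)\rangle
+\frac{\sqrt\theta}{4}\|\bG\|^2 .
\label{step1}
\end{align}

\emph{Step 2: the score of $q$.} We claim that
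\begin{align}
\big\|\bY_\theta+\nabla\log q(\bY_\theta)-P_\theta\bX\big\|^2
\le2t\sqrt\theta+\theta\|\bG\|^2 .
\label{step2}
\end{align}
Write
\[
\bU=\bN_{1-\eta}+\theta\bG,\qquad
\bm\zeta=\frac{\bN_1-\bN_{1-\eta}}{\sqrt\eta},\qquad
\bN'=\bU+\sqrt\eta\,\bm\zeta=\bY_\theta-\bX .
\]
The matrix $\bm\zeta$ is standard Gaussian and independent of $(\bX,\bU)$.
Let $\bm\varphi=E[\bm\zeta|\bX,\bN']/\sqrt\eta$. Differentiating the Gaussian
mixture $q$ gives
$\nabla\log q(\bY_\theta)=-P_\theta\bm\zeta/\sqrt\eta=-P_\theta\bm\varphi$.
Thus the vector on the left of (\ref{step2}) is $P_\theta(\bN'-\bm\varphi)$.
Since $E\tr(\bN'^\top\bm\varphi)=E\tr(\bN'^\top\bm\zeta)/\sqrt\eta=d$, we have
\begin{align}
E\|\bN'-\bm\varphi\|_F^2=E\|\bU\|_F^2+\eta d-2d+E\|\bm\varphi\|_F^2 .
\label{square}
\end{align}

The relative entropy of a law with respect to the standard Gaussian law is at
least half the squared norm of its mean. Applied to the conditional law of
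$\bm\zeta$, this gives
\begin{align}
\frac\eta2E\|\bm\varphi\|_F^2\le I(\bm\zeta;\bX,\bN')
=h(\bN'|\bX)-h(\bU|\bX).
\label{mean}
\end{align}
Comparison with the standard Gaussian density gives
\begin{align}
h(\bN'|\bX)\le\frac d2\log(2\pi)+\frac12\big(E\|\bU\|_F^2+\eta d\big).
\end{align}
Given $\bX$ and $(\bN_u)_{u\le1-2\eta}$, the matrices $\bU$ and
$\bN_{1-\eta}$ are Gaussian with variance $\eta$ per entry, and their means
differ by $\theta\bG$. By convexity of relative entropy, the average relative
entropy between their laws given $\bX$ is at most
$\theta^2E\|\bG\|_F^2/(2\eta)$. Since $\bN_{1-\eta}$ is Gaussian and
independent of $\bX$, this says that
\begin{align}
h(\bU|\bX)\ge\frac d2\log\big(2\pi(1-\eta)\big)
+\frac{E\|\bU\|_F^2}{2(1-\eta)}-\frac{\theta^2}{2\eta}E\|\bG\|_F^2 .
\label{lower}
\end{align}
We combine (\ref{mean})--(\ref{lower}) and use
$-\log(1-\eta)\le\eta+\eta^2$, which holds for $\eta\le1/2$. The result is
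\[
E\|\bm\varphi\|_F^2\le(2+\eta)d-\frac{E\|\bU\|_F^2}{1-\eta}
+\frac{\theta^2}{\eta^2}E\|\bG\|_F^2 .
\]
Substitution in (\ref{square}) gives
$E\|\bN'-\bm\varphi\|_F^2\le2\eta d+\theta E\|\bG\|_F^2$. As $P_\theta$ is a
contraction, (\ref{step2}) follows.

\emph{Step 3: the limit.} Combine (\ref{step1}) and (\ref{step2}), and take
the limit in $j$. For $\bV\in\cK$, we obtain in $\cH^t$
\begin{align}
\langle\bG,\bV\rangle
&\le\frac{\Psi(\bY+\theta\bG)-\Psi(\bY)}{\theta}\nonumber\\
&\le\langle\bG,P_\theta\bX\rangle
+\|\bG\|\big(2t\sqrt\theta+\theta\|\bG\|^2\big)^{1/2}
+\frac{\sqrt\theta}{4}\|\bG\|^2 .
\label{final}
\end{align}
The self-adjoint contractions on $\cH$ form a compact set in the weak
operator topology. Let $P$ be a cluster point of $P_\theta$ as $\theta\to0$.
Since $P_\theta\bY_\theta=\bY_\theta$, we have
$\|P_\theta\bY-\bY\|\le\theta\|\bG\|$, and so $P\bY=\bY$. Being a weak limit
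of conditional expectations, $P$ then belongs to $\cP$. Finally,
(\ref{final}) gives $\langle\bG,\bV\rangle\le\langle\bG,P\bX\rangle$.

\section{Proofs of Corollaries~\ref{compound} and~\ref{examples}}
\label{app_cor}

\emph{Corollary~\ref{compound}.} First let $\cD=\{\bD_1,\ldots,\bD_m\}$.
Grouping the terms in (\ref{slope}) according to the set
$J=\{k:\tr(\bD_k\bM_i)>0\}$ shows that
$c(\cD)\le\max_{r\in\cE(0)}\min_kr_k$. For the reverse inequality, enlarge
$\bM_\emptyset$ until the sum in (\ref{region}) is $\bS(\bI+\bS)^{-1}$, and
use $\sum_{J\ni k}\tr(\bD_k\bM_J)\le\sum_J[\tr(\bD_k\bM_J)]^+$.

Section~\ref{converse} allows $R_1$ to depend on $\delta$, so it gives
$\limsup C_S(\delta)/\delta\le c(\cD)$. For the lower bound we may assume
$c(\cD)>0$. Multiply an optimal family $\bM_J$ by $1-\gamma$, and apply
Lemma~\ref{inner} with $R_0=0$ and $R_1=(1-\gamma)c(\cD)\delta-t\delta^2$.
All equivocations then equal $R_1$. Let $\delta\to0$ and then $\gamma\to0$.

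For compact $\cD$, take a finite $\gamma$-net $\cD_\gamma\subseteq\cD$ in
operator norm. Since $\sum_i\tr\bM_i\le t$, the expression minimized in
(\ref{slope}) is $t/2$-Lipschitz in $\bD$. The converse for $\cD_\gamma$ gives
$\limsup C_S(\delta)/\delta\le c(\cD)+\gamma t/2$. Every eavesdropper in
$\cD$ is a degraded version of one in the finite set $\cD_\gamma-\gamma\bI$.
Codes for that set give $\liminf C_S(\delta)/\delta\ge c(\cD)-\gamma t/2$. Now
let $\gamma\to0$.

\emph{Corollary~\ref{examples}.} Here
$\cT(0)=\{\bT:\bz\preceq\bT\preceq\tau\bI\}$. For the first part, let
$w\ge0$ be a unit vector and put $\bA=\sum_kw_k\bD_k$. Every signed sum
$\sum_k\pm w_k\bD_k$ has square $\bI$. Hence $\bI+\bA\succeq\bz$ and
$\sum_{k\in J}w_k\bD_k\preceq(\bI+\bA)/2$ for all $J$. Anticommutation also
gives $\tr\bD_k=0$ and $\tr(\bD_k\bD_l)=0$ for $k\ne l$. Thus every
$r\in\cE(0)$ satisfies
\[
\sum_kw_kr_k\le\frac14\sum_J\tr\big((\bI+\bA)\bM_J\big)\le\frac{\tau t}4 .
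\]
Conversely, the choice $\bM_{[m]}=\tau(\bI+\bA)/2$, with all other $\bM_J$
zero, gives $r=\tau t\,w/4$.

For the second part, splitting the $\bM_i$ into rank-one terms cannot
decrease the objective in (\ref{slope}). After this splitting, the average of
the objective over a uniformly random orthogonal $\mathbf O$ is
$\frac{\tau t}2E[u^\top\bD u]^+$. This bounds the minimum from above.

For the reverse bound, draw $L$ independent uniformly random orthonormal
bases. Use the matrices $\tau vv^\top/L$, where $v$ ranges over all the basis
vectors. By the law of large numbers and the Lipschitz bound above, the
objective converges almost surely to the same value as $L\to\infty$,
uniformly on $\cD$.

The ratio in the corollary is therefore $tE[u^\top\bD u]^+/\tr\bD^+$. For
$\bD=\operatorname{diag}(1,-1)$, it is $2E[\cos\alpha]^+=2/\pi$, where
$\alpha$ is a uniform angle. For $\bD=\operatorname{diag}(1,-1,\ldots,-1)$,
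it is at most $t\Pr[u_1^2>1/2]$. With i.i.d.\ standard Gaussian $\xi_i$, the
bound $\Pr[\xi_1^2>x]\le e^{-x/2}$ gives
\[
\Pr[u_1^2>1/2]=\Pr\Big[\xi_1^2>\sum_{i=2}^t\xi_i^2\Big]
\le E\,e^{-\frac12\sum_{i=2}^t\xi_i^2}=2^{-(t-1)/2}.
\]

\end{document}
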